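# Sharp Kernel Budgets for Gaussian Mixtures with Many Clusters: Learning Clustering Structure from Fluctuation

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, with the leading constant, how many Gaussian kernel evaluations are needed to cluster $n$ points from a high-dimensional multi-view Gaussian mixture with many clusters. In view $v$ the noise has covariance $\sigma_v^2\mathbf I/d_v$, and two cluster means either coincide or are at least $D_v$ apart. The number of views and the values $\sigma_v,D_v$ are fixed. The number of clusters satisfies $k=o(n)$, $k\le d_v$ and $\log\log n=o(\log k)$. We prove that, in the worst case over the means, one evaluation in view $v$ is worth exactly
$$C_v=\tfrac12\log\big(1+D_v^2/(2\sigma_v^2)\big)$$
nats. For one view and equally likely clusters, $(1+o(1))\,n\log k/C_1$ evaluations give exact recovery in polynomial time. No adaptive algorithm attains vanishing error with a smaller constant. For several views and arbitrary cluster probabilities, the sufficient budgets form a Slepian–Wolf region, which gives the optimal allocation among views. The information comes from the fluctuation of the kernel matrix around its expectation: an algorithm that reads the expectation itself needs $nk^{1-o(1)}$ entries in the worst case.

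## 1. Introduction

A scalable kernel method can read only a small part of each kernel matrix. The basic question is how small that part can be. With several views, one must also decide which kernels to read.

Liang et al. (2024) study multiple kernel clustering (MKC) in a Gaussian model. They show that the expectation of a kernel matrix has a block structure, and that the normalized kernel matrix is within $\widetilde{\mathcal O}(1/\sqrt d)$ of it. Their method samples $s$ anchor columns uniformly in every view, fits rank-$k$ proxies of the expectations, and fuses them with equal weights. It needs $s\ge k$, and hence at least $nk$ evaluations per view. They ask whether a multi-view algorithm can make full use of the clustering structure of all views in this model, and they list equal weighting as a limitation.

We answer this question in terms of kernel evaluations, when the number of clusters grows and each view has one noise level. The optimal method relies on the part of the kernel matrix that denoising is meant to remove. The noise in the anchors gives every cluster a random codeword, and a kernel evaluation acts as one use of a Gaussian channel. The resulting budget is given by Shannon's capacity formula.

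Our contributions are the following. The upper bounds need $k\to\infty$, $k=o(n)$ and $\log n=o(d_v)$. The lower bounds also need $k\le d_v$ and $\log\log n=o(\log k)$.

1. We prove that a Gaussian projection of *any* separated point set is a code that achieves the rate $C_v$. This gives a polynomial-time algorithm for exact recovery with unknown means and unknown cluster probabilities.

2. We prove a matching lower bound for equidistant means. It holds for every adaptive algorithm, with no restriction on the pattern of entries or on the running time.

3. We obtain the exact first-order budget region for several views. If $C_1\ge\dots\ge C_V$ and $Z^{(v)}$ is the part of the label visible in view $v$, the optimal number of evaluations per point is
$$\sum_{v=1}^V \frac{H(Z^{(v)}\mid Z^{(1)},\dots,Z^{(v-1)})}{C_v}+o(\log k).$$

4. We show that uniformly sampled anchors are suboptimal. For one view with equally likely equidistant clusters, each is worth less than half a bit per point, however large the separation is.

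Section 2 reviews earlier work and Section 3 fixes the model. Section 4 gives the coding theorem and the algorithm. Section 5 states the upper and lower bounds, and Section 6 concludes. All proofs are in Appendix A.

## 2. Related Work

### 2.1. Gaussian Mixtures and Their Kernel Matrices

The concentration of kernel matrices around a block matrix is studied by Yan & Sarkar (2016), Amini & Razaee (2021) and Liang et al. (2024). Optimal clustering rates with all data available are studied by Löffler et al. (2021) and Even et al. (2024), among others. Dasgupta (1999) projects a mixture to $\mathcal O(\log k)$ random dimensions. Romanov et al. (2022) relate channel capacity to the sample complexity of estimating *random* centers. In our upper bound the centers are arbitrary, and the resource is the number of kernel entries.

### 2.2. Clustering with Few Kernel Evaluations

Nyström methods approximate the kernel $k$-means cost from a number of columns that is at least linear in $k$ (Musco & Musco, 2017; Wang et al., 2019). Couillet et al. (2021) analyze spectral clustering of randomly punctured kernels. Exact recovery from same-cluster queries alone takes $\Omega(nk)$ queries (Mazumdar & Saha, 2017).

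The closest work is that of Fernández et al. (2019). They show that a $(1+\varepsilon)$-approximation of kernel $k$-means takes $\Omega(nk/\varepsilon)$ evaluations on worst-case data. For separated Gaussian mixtures with $\mathrm{poly}(k,1/\varepsilon,d,\log n)=\mathcal O(\sqrt n)$ and $k/\varepsilon\le d$, they reduce this to $(n/\varepsilon)\,\mathrm{polylog}(k/\varepsilon)$. The idea of extracting a Gaussian sketch from the noise of the data is theirs, as is the discovery that it removes the linear dependence on $k$. We add the optimal rate with its constant, a lower bound inside the mixture model, the range $k=o(n)$ with no upper limit on $d$, and the multi-view region.

The form of our answer comes from Shannon (1948) and Slepian & Wolf (1973). Other borrowed tools are credited where they are used.

## 3. Notations and Assumptions

**Mathematical notations.** Logarithms are natural, and $H$ is Shannon entropy. The density of $\mathcal N(0,a)$ is $\varphi_a$, and $\varphi=\varphi_1$. Limits are taken as $n\to\infty$, and "with high probability" (w.h.p.) means with probability tending to one. Implicit constants may depend on the fixed parameters.

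**Assumption 3.1.** The number of views $V$ and the numbers $\sigma_v,D_v>0$ are fixed. The labels $Z_i=(Z_i^{(1)},\dots,Z_i^{(V)})$, $i\in[n]$, are independent draws from a distribution $\pi$ supported on at most $k$ elements of $[k]^V$. In view $v$,
$$\mathbf x_i^{(v)}=\boldsymbol\mu^{(v)}_{Z_i^{(v)}}+\boldsymbol\xi_i^{(v)},\qquad \boldsymbol\xi_i^{(v)}\sim\mathcal N\Big(\mathbf 0,\frac{\sigma_v^2}{d_v}\mathbf I_{d_v}\Big).$$
The noise vectors are independent of each other and of the labels. The means satisfy $\|\boldsymbol\mu_a^{(v)}-\boldsymbol\mu_b^{(v)}\|\ge D_v$ for $a\ne b$.

We call $Z_i$ the *cluster* of point $i$, and $Z_i^{(v)}$ its *class* in view $v$. Several clusters may share a class, so a single view need not determine the clustering. The means are *equidistant* if $\boldsymbol\mu_a^{(v)}=D_v\mathbf e_a/\sqrt2$, where $\mathbf e_a$ is the $a$-th basis vector.

**Assumption 3.2.** $k\to\infty$, $k=o(n)$, and $\log n=o(d_v)$ for every $v$.

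The distribution $\pi$ and the means may change with $n$. For $Z\sim\pi$ and $A\subseteq[V]$, define
$$S_v=\frac{D_v^2}{2\sigma_v^2},\qquad C_v=\frac12\log(1+S_v),\qquad H_A=H\big(Z\mid (Z^{(v)})_{v\notin A}\big).$$
We write $Z^{<v}=(Z^{(1)},\dots,Z^{(v-1)})$, and define $Z^{\le v}$ similarly.

**Kernel evaluations.** An algorithm repeatedly chooses $(i,j,v)$ and receives the exact value of a Gaussian kernel of known width at $(\mathbf x_i^{(v)},\mathbf x_j^{(v)})$. This is equivalent to receiving the squared distance. Its choices may be randomized and may depend on all earlier answers. The number of evaluations it makes in view $v$ is $Q_v$.

The output is a partition into at most $k$ parts. Its error $\mathrm{err}$ is the fraction of misclassified points under the best matching of parts to clusters.

**Units.** From now on, view $v$ is multiplied by $\sqrt{d_v}/\sigma_v$. The noise is then standard Gaussian, and distinct means have squared distance at least $2S_vd_v$. We omit $v$ when discussing one view.

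## 4. Motivation and Method

We first compare the information in the expectation with the information in the fluctuation, and then describe the algorithm.

### 4.1. The Expectation and the Fluctuation

For equidistant means, an entry of the expected kernel matrix only says whether two points share a class. The following is a version of the known lower bound for such queries.

**Proposition 4.1.** *Let $V=1$, let $\pi$ be uniform on $[k]$, and let the means be equidistant, with $k\le d$, $k\to\infty$ and $k=o(n)$. Fix $\varepsilon\in[0,1)$. An algorithm that reads only entries of $\mathbb E[\mathbf K\mid Z_1,\dots,Z_n]$ and has $\mathrm{err}\le\varepsilon$ with probability at least $1/2$ needs a budget of $nk^{1-\varepsilon-o(1)}$ entries.*

The actual kernel matrix says much more. Take anchors $\mathbf a_0,\dots,\mathbf a_m$ from *one* class, and orthonormal vectors $\mathbf o_1,\dots,\mathbf o_m\in\mathbb R^{m+1}$ whose coordinates sum to zero. The *contrasts* $\mathbf g_t=\sum_r o_{tr}\mathbf a_r$ are independent standard Gaussian vectors, because the common mean cancels. Moreover,
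$$y_t(\mathbf x):=-\frac1{2\sqrt d}\sum_{r=0}^m o_{tr}\|\mathbf x-\mathbf a_r\|^2=\frac{\langle\mathbf g_t,\mathbf x\rangle}{\sqrt d}+\text{a constant independent of }\mathbf x. \tag{1}$$

Thus $m+1$ evaluations give $m$ coordinates of a Gaussian sketch. For a point of class $q$, each coordinate is a projection of $\boldsymbol\mu_q/\sqrt d$ plus noise of variance close to one. The next theorem says how many coordinates identify $q$.

**Theorem 4.2.** *Let $S>0$ and $0<R<\frac12\log(1+S)$. There are $\kappa,c_0>0$, depending only on $S$ and $R$, with the following property.*

*Let $\{\mathbf u_q\}$ be a finite family in any Euclidean space with $\|\mathbf u_p-\mathbf u_q\|^2\ge2S$ for $p\ne q$. Let $z$ have any distribution $\nu_0$ on its indices. Let $\mathbf y=\mathbf G\mathbf u_z+\mathbf w\in\mathbb R^\ell$, where $\mathbf G$ and $\mathbf w$ have independent standard normal entries and are independent of $z$. Then the posterior $\nu_\ell$ of $z$ given $(\mathbf G,\mathbf y)$ satisfies*
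$$\Pr\left(\nu_0(z)\ge e^{-R\ell}\ \text{ and }\ \frac{1-\nu_\ell(z)}{\nu_\ell(z)}>e^{-\kappa\ell}\right)\le\frac{c_0}{\ell}.$$

**Remark.** For orthogonal vectors of equal length, the codewords $\mathbf G\mathbf u_q$ are independent, and this is Shannon's random coding theorem. In general they are dependent, and the pairwise Bhattacharyya bound gives only the rate $\frac12\log(1+S/2)$. Our proof shows that, at each step, all but a bounded number of the vectors have a component of squared length about $S$ or more that is nearly orthogonal to their likely competitors.

### 4.2. Proposed Method

One evaluation gives a *test* of whether two points share a class: accept if their squared distance is at most $(2+S)d$. The algorithm lengthens a sketch, guesses the class, and confirms the guess by a test, as in variable-length coding with feedback (Burnashev, 1976).

It uses two sketches of the form (1). The *coarse* sketch comes from pairs of anchors and handles a few points. The *fine* sketch comes from larger groups and handles the rest.

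Fix a small $\delta\in(0,\min_vC_v)$ and a large constant $c_1$, and set
$$m=\lceil1/\delta\rceil,\quad h=m\Big\lceil\frac{\delta\log k}{m}\Big\rceil,\quad L=\lceil c_1\log n\rceil,\quad n_0=\lceil\sqrt{nk}\,\rceil,\quad M=\lceil(n/k)^{1/4}\rceil.$$
Let $J$ be the least integer with $(C_v-\delta)Jh\ge3\log k$ for all $v$. Then $J=\mathcal O(1)$.

> **Algorithm 1: Clustering from kernel fluctuations**
>
> **Input:** kernel access, $k$, $(d_v,\sigma_v,D_v)_{v\le V}$, $\delta$, and a distribution $\lambda$ on orderings of the views.
>
> Reserve disjoint sets $I_1,I_2,I_3$ of $n_0$ points each. Perform Steps 1–4 in every view. Choose anchors and representatives using only indices and known classes.
>
> 1. Take $4L$ disjoint groups of $2\lceil\sqrt k\rceil$ points in $I_1$ and test all pairs within each group. Keep one accepted pair from each of $L$ groups, and stop if this is impossible. These pairs define the coarse sketch.
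> 2. Compute the coarse sketch of every other reserved point. Group two points if the mean squared difference of their $L$ coordinates is at most $2+S$.
> 3. Choose $Jh/m$ disjoint groups in $I_2$, each with $m+1$ points of one class. They define a fine sketch of length $Jh$.
> 4. Compute the fine sketches of $I_3$. For each class $q$ in $I_3$, keep a representative and the average sketch $\hat{\mathbf c}_q$.
> 5. Let $\hat\pi$ be the empirical distribution of the clusters in $I_3$. For each unreserved point, draw an ordering from $\lambda$ and process the views in that order.
>    - For $\ell=h,2h,\dots,Jh$, extend its fine sketch $\mathbf y$ to length $\ell$. Among classes with at least $M$ points in $I_3$, minimize
>    $$\tfrac12\|\mathbf y_{1:\ell}-\hat{\mathbf c}_{q,1:\ell}\|^2-\log\hat\pi(q\mid\text{classes in the preceding views}). \tag{2}$$
>    Test the point against the representative of the minimizer, and stop on acceptance.
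>    - *Fallback.* If no guess is accepted or (2) is undefined, then for $\ell=1,\dots,L$ test the representative nearest in the first $\ell$ coarse coordinates, stopping on acceptance. If none is accepted, group the point by its complete coarse sketch.
> 6. In each view, test the $2L$ coarse anchors against each other and against one point of every class found.
>
> **Output:** the common refinement of the $V$ partitions.

## 5. Theoretical Analysis

We bound the cost of Algorithm 1, prove that it cannot be improved, and then consider uniform anchors.

**1. The cost of exact recovery.** Let $R_v(\lambda)$ be the conditional entropy of $Z^{(v)}$ given the classes in the views that precede $v$, averaged over an ordering drawn from $\lambda$.

**Theorem 5.1.** *Under Assumptions 3.1 and 3.2, fix $\gamma>0$. For sufficiently small $\delta$, Algorithm 1 uses polynomially many arithmetic operations, and w.h.p. it satisfies*
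$$\mathrm{err}=0\qquad\text{and}\qquad Q_v\le n\Big(\frac{R_v(\lambda)}{C_v}+\gamma\log k\Big)\quad\text{for all }v.$$
*The convergence is uniform over $\pi$, $\lambda$ and the means.*

**2. The lower bound.** We need one more condition.

**Assumption 5.2.** $k\le d_v$ for every $v$, and $\log\log n=o(\log k)$.

**Theorem 5.3.** *Under Assumptions 3.1, 3.2 and 5.2, let the means be equidistant. Fix $\varepsilon\in[0,1)$, $\gamma>0$ and $A\subseteq[V]$. Every adaptive algorithm, even one that knows $\pi$ and the means, satisfies*
$$\Pr\Big(\mathrm{err}\le\varepsilon\ \text{ and }\ \sum_{v\in A}C_vQ_v\le n\big(H_A-(\varepsilon+\gamma)\log k\big)\Big)\to0.$$

**Remark.** The converse for a Gaussian channel does not imply this theorem. Kernel entries are exact real numbers and satisfy algebraic relations. An entry involves two points and might inform about both. An algorithm can also search for unusually informative anchors. The proof shows that all these effects together are worth only $o(n\log k)$ nats.

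**Corollary 5.4.** *Under Assumptions 3.1, 3.2 and 5.2, the following hold.*

*(a) Suppose that $s_1,\dots,s_V\ge0$ satisfy*
$$\sum_{v\in A}C_vs_v\ge H_A\qquad\text{for all }A\subseteq[V]. \tag{3}$$
*Then the budgets $n(s_v+o(\log k))$ suffice for exact recovery w.h.p., for all admissible means. Conversely, if the budgets $ns_v$ give $\mathrm{err}\to0$ in probability for equidistant means, then (3) holds up to $o(\log k)$.*

*(b) Order the views so that $C_1\ge\dots\ge C_V$. In the worst case over the means, the optimal total budget, for exact recovery as well as for vanishing error, is*
$$n\sum_{v=1}^V\frac{H(Z^{(v)}\mid Z^{<v})}{C_v}+o(n\log k). \tag{4}$$

*(c) Let $V=1$, let $\pi$ be uniform on $[k]$, and fix $\alpha>0$. With $\alpha n\log k/C_1$ evaluations, the best error attainable in the worst case over the means tends to $\max\{1-\alpha,0\}$.*

**Remark.** Formula (4) gives a precise rule for weighting views. The budget of a view is the label entropy it adds to the better views, divided by its capacity. The optimal order does not depend on $\pi$, so Algorithm 1 attains (4) without knowing how the views overlap.

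**3. Uniform anchors.** If the anchors come from different classes, their means interfere with the noise of the measured point.

**Theorem 5.5.** *Under the assumptions of Theorem 5.3, let $V=1$ and let $\pi$ be uniform on $[k]$. Put $C'=\frac12\log\big(1+\frac{S}{1+S}\big)$. An algorithm that reads only $s\le(1-\varepsilon-\gamma)\log k/C'$ uniformly sampled columns has $\mathrm{err}>\varepsilon$ w.h.p.*

**Remark.** We have $C'<C_1$ and $C'<\frac12\log2$. The loss from uniform sampling is therefore unbounded as the separation grows.

## 6. Conclusions and Limitations

In the regime of Assumptions 3.1, 3.2 and 5.2, the worst-case cost of multiple kernel clustering is determined to first order by the entropies of the labels and one Gaussian capacity per view. The optimal method takes groups of anchors from a common class and decodes the fluctuation of the kernel entries.

The results have the following limits.

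1. Each view has isotropic Gaussian noise of one level and a fixed ratio $D_v/\sigma_v$. We do not treat the cluster-dependent noise levels of Liang et al. (2024), or vanishing separation.
2. The lower bound concerns equidistant means and needs Assumption 5.2. Other configurations can be easier.
3. The results are asymptotic and use exact kernel values. We have not optimized the lower-order terms, and we report no experiments.

## A. Proof

We use three elementary facts.

**(F1)** At most $k!\,2^nk^{\varepsilon n}=k^{\varepsilon n+o(n)}$ label sequences give error at most $\varepsilon$ for a fixed output. The equality uses $k=o(n)$.

**(F2)** Consider at most $N\ge Vn$ adaptive same-class questions. Call a positive answer *new* if it does not follow by transitivity from earlier ones. Each view has fewer than $n$ new positive answers, and their positions determine all the answers. There are at most $(eN/(Vn))^{Vn}$ possible sets of positions.

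**(F3)** Suppose $U$ takes at most $k$ values. Put $\iota=-\log\Pr(U\mid U')$ and $\bar\iota=\min\{\iota,2\log k\}$. Since $\Pr(\iota>t)\le ke^{-t}$,
$$\Pr(\iota\ne\bar\iota)\le1/k,\qquad H(U\mid U')-1/k\le\mathbb E\bar\iota\le H(U\mid U').$$

### A.1. The proof of Proposition 4.1

Fix the random seed, and let $N$ be the larger of the budget and $n$. By (F2), there are at most $(eN/n)^n$ outputs. By (F1), the success probability is at most $(eN/n)^nk^{-(1-\varepsilon)n+o(n)}$. This is at least $1/2$ only if $N\ge nk^{1-\varepsilon-o(1)}$. □

### A.2. The proof of Theorem 4.2

We first analyze one coordinate. Let $\nu$ be a distribution on the indices, and let $\mathbf g$ and $w$ be independent standard Gaussians. For $\theta\in(0,1/2]$, define
$$c_q=\langle\mathbf g,\mathbf u_q\rangle,\qquad\psi(y)=\sum_q\nu(q)\varphi(y-c_q),\qquad\Theta_\nu(p)=\mathbb E\Big(\frac{\psi(c_p+w)}{\varphi(w)}\Big)^\theta.$$
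Jensen's inequality gives $\Theta_\nu(p)\le1$.

The next lemma uses a finite analogue of the decomposition of Dovbysh & Sudakov (1982), the packing argument of Rankin (1955), and a Hölder bound in the style of Gallager (1965).

**Lemma A.1.** *For $0<R'<\frac12\log(1+S)$ there are $\theta$ and $N_0$, depending only on $S$ and $R'$, such that for every $\nu$ the set*
$$\mathcal E(\nu)=\{p:\Theta_\nu(p)>e^{-\theta R'}\}$$
*has at most $N_0$ elements.*

*Proof of Lemma A.1.* Choose $\theta\in(0,1/2]$ with $\frac12\log(1+(1-\theta)S)>R'$. Then choose $0<\rho<\min\{1,S\}$ so small that
$$\big(1+(1-\theta)(S-\rho)\big)^{-\theta/2}+3(2\rho)^\theta\le e^{-\theta R'}. \tag{5}$$
Since $\mathbb E\varphi(w)^{-\theta}=(2\pi)^{\theta/2}(1-\theta)^{-1/2}\le3$, conditional Jensen gives
$$\omega\ge0,\ \ \mathbb E[\omega\mid w]\le2\rho\quad\Longrightarrow\quad\mathbb E\big(\omega/\varphi(w)\big)^\theta\le3(2\rho)^\theta. \tag{6}$$

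*Localization.* Put $r=1/\rho$, and call $q$ *near* $p$ if $\|\mathbf u_q-\mathbf u_p\|\le r$. Otherwise $c_p-c_q$ has standard deviation greater than $r$, so $\mathbb E[\varphi(c_p+w-c_q)\mid w]\le\rho$. If the indices near $p$ have $\nu$-mass at most $\rho$, then (5) and (6) give $p\notin\mathcal E(\nu)$.

Among the remaining vectors, take a maximal set with pairwise distances greater than $2r$. The balls of radius $r$ around its elements are disjoint and have mass greater than $\rho$. Hence the remaining vectors are covered by at most $1/\rho$ balls of radius $2r$. Fix one such ball and translate its center to the origin.

*Almost all residuals are long.* Let
$$\boldsymbol\Sigma=\sum_{q:\|\mathbf u_q\|\le3r}\nu(q)\mathbf u_q\mathbf u_q^\top,$$
and let $F$ be the span of its eigenvectors with eigenvalues above $\rho^2$. Then $\dim F\le9/\rho^4$. Write $\mathbf u^\perp$ for the component of $\mathbf u$ orthogonal to $F$. Partition the ball of radius $2r$ in $F$ into cells of diameter at most $\sqrt\rho$, with the number of cells bounded in terms of $\rho$.

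Suppose $j$ vectors project into one cell and all satisfy $\|\mathbf u^\perp\|^2<S-\rho$. Their residuals have pairwise squared distances at least $2S-\rho$, and therefore pairwise inner products at most $-\rho/2$. Expanding the squared norm of their sum gives
$$0\le jS-j(j-1)\rho/2,$$
so $j\le1+2S/\rho$. Thus all but a bounded number of the vectors in the ball satisfy $a:=\|\mathbf u_p^\perp\|^2\ge S-\rho$.

*A long residual suffices.* For such a $p$, let $\mathbf f=\mathbf u_p^\perp/\sqrt a$ and write $\mathbf g=g_0\mathbf f+\mathbf g'$ with $\mathbf g'\perp\mathbf f$. Then
$$c_p+w-c_q=w+\sqrt a\,g_0+\langle\mathbf g',\mathbf u_p-\mathbf u_q\rangle-g_0\langle\mathbf f,\mathbf u_q\rangle.$$
The function $\tilde\psi(t)=\sum_q\nu(q)\varphi(t+\langle\mathbf g',\mathbf u_p-\mathbf u_q\rangle)$ is a probability density, and it is independent of $(w,g_0)$. Since $\varphi$ is 1-Lipschitz,
$$\psi(c_p+w)\le\tilde\psi(w+\sqrt a\,g_0)+\omega,$$
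where
$$\omega=\sum_{q\text{ not near }p}\nu(q)\varphi(c_p+w-c_q)+|g_0|\sum_{q\text{ near }p}\nu(q)|\langle\mathbf f,\mathbf u_q\rangle|.$$
Vectors near $\mathbf u_p$ have norm at most $3r$, and $\mathbf f^\top\boldsymbol\Sigma\mathbf f\le\rho^2$. Hence $\mathbb E[\omega\mid w]\le2\rho$.

For the main term, Hölder's inequality gives
$$\mathbb E\Big[\Big(\frac{\tilde\psi(w+\sqrt a\,g_0)}{\varphi(w)}\Big)^\theta\Bigm|\mathbf g'\Big]=\int\tilde\psi^{\,\theta}\,(\varphi^{1-\theta}*\varphi_a)\le\|\varphi^{1-\theta}*\varphi_a\|_{1/(1-\theta)}=\big(1+(1-\theta)a\big)^{-\theta/2}.$$
The last equality follows from
$$\varphi^{1-\theta}=(2\pi)^{\theta/2}(1-\theta)^{-1/2}\varphi_{1/(1-\theta)},\qquad\|\varphi_b\|_{1/(1-\theta)}=(2\pi b)^{-\theta/2}(1-\theta)^{(1-\theta)/2}.$$
Subadditivity of $x^\theta$, together with (5) and (6), gives $p\notin\mathcal E(\nu)$. □

*Proof of Theorem 4.2.* It suffices to treat large $\ell$. Reveal the rows of $(\mathbf G,\mathbf y)$ one at a time, and let $\nu_t$ be the posterior after $t$ rows. Choose $R'$ strictly between $R$ and $\frac12\log(1+S)$. Choose $\alpha\in(R/R',1)$ and put $\ell'=\lceil\alpha\ell\rceil$.

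*The posterior reaches $\ell^{-2}$.* By Bayes' rule and Lemma A.1,
$$\Phi_t=\Big(\frac{\nu_0(z)}{\nu_t(z)}\Big)^\theta\exp\big(\theta R'\,|\{u<t:z\notin\mathcal E(\nu_u)\}|\big)$$
is a supermartingale conditionally on $z$, with $\Phi_0=1$. Since $\nu_t$ is the true posterior,
$$\Pr\big(\exists\,t<\ell':\ z\in\mathcal E(\nu_t),\ \nu_t(z)<\ell^{-2}\big)\le N_0/\ell.$$
Let $\tau$ be the first time that $\nu_t(z)\ge\ell^{-2}$. Outside the displayed event, the conditions $\nu_0(z)\ge e^{-R\ell}$ and $\tau\ge\ell'$ imply $\Phi_{\ell'}\ge e^{\theta(\alpha R'-R)\ell}$. By Markov's inequality,
$$\Pr\big(\nu_0(z)\ge e^{-R\ell},\ \tau\ge\ell'\big)=\mathcal O(1/\ell). \tag{7}$$

*The odds then decay exponentially.* Put $O_t=(1-\nu_t(z))/\nu_t(z)$, and condition on $z$ and the first $t$ rows. Assume $O_t>0$. For the next row, let $\psi^-$ be the mixture density under $\nu_t(\,\cdot\mid q\ne z)$, and let $\Delta$ be its total variation distance from $\varphi(\cdot-c_z)$.

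The function $e^{-(y-c_z)^2/2}$ takes values in $[0,1]$ and has mean $2^{-1/2}e^{-(c_q-c_z)^2/4}$ under $\mathcal N(c_q,1)$. Since $c_q-c_z$ is a centered Gaussian of variance at least $2S$,
$$\mathbb E\Delta\ge2^{-1/2}\big(1-(1+S)^{-1/2}\big).$$
Therefore
$$\mathbb E\sqrt{O_{t+1}/O_t}=\mathbb E\int\sqrt{\psi^-(y)\varphi(y-c_z)}\,dy\le1-\tfrac12\mathbb E\Delta^2\le e^{-c}$$
for some $c=c(S)>0$.

Since $O_\tau\le\ell^2$, it follows that $\mathbb E[\sqrt{O_\ell}\,\mathbf 1\{\tau<\ell'\}]\le\ell e^{-c(\ell-\ell')}$. Take $\kappa=c(1-\alpha)$. Markov's inequality and (7) complete the proof. □

### A.3. The proof of Theorem 5.1

All estimates below are uniform over $\pi$, $\lambda$ and the means.

*Step 1: tests and anchors.* Choose $\rho>0$ such that, in every view,
$$2(1+\rho)^2<2+S<(2+2S)(1-\rho)^2.$$
Since $\log n=o(d)$, Gaussian and chi-square tail bounds show that w.h.p. every squared distance is within a factor $1\pm\rho$ of its expectation given the labels. On this event all tests are correct.

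Consider the *ideal run*, in which tests and coarse groupings are answered from the true classes. Its choice of anchors depends only on the labels. Given the labels, all contrasts are therefore independent standard Gaussian vectors. The contrasts of each sketch are independent of all points that are not anchors of that sketch.

By Maclaurin's inequality, a group of size $g=2\lceil\sqrt k\rceil$ has no repeated class with probability at most $e^{-g(g-1)/(2k)}\le e^{-1}$. Thus Step 1 of the algorithm succeeds w.h.p. Step 3 is possible because $I_2$ contains at least $(n_0-mk)/(m+1)$ disjoint groups of the required kind.

Fix two points that are not coarse anchors. The mean squared difference of their first $\ell$ coarse coordinates is distributed as
$$\frac{\|\mathbf x_i-\mathbf x_j\|^2}{d}\cdot\frac{\chi^2_\ell}{\ell},\qquad\text{where}\quad\Pr\big(|\chi^2_\ell/\ell-1|>\rho\big)\le2e^{-c\ell}. \tag{8}$$
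For large $c_1$, a union bound at $\ell=L$ shows that all coarse groupings are correct w.h.p. The actual run then equals the ideal run, and $\mathrm{err}=0$.

It remains to bound the cost of the ideal run. Apart from Step 5 of the algorithm, this cost is
$$\mathcal O(\sqrt{nk}\log n)=o(n\log k), \tag{9}$$
because $\log n/\log k\le1+\log(n/k)$ and $n/k\to\infty$.

*Step 2: the estimated prior.* Fix an unreserved point with label $Z$. Condition on its ordering, number the views in that order, and fix a view $v$.

Call the point *regular* if the empirical probabilities of $Z^{<v}$ and $Z^{\le v}$ are within a factor two of the true ones, and $\pi(Z^{\le v})\ge2M/n_0$. Chebyshev's inequality, summed over at most $k$ values, gives
$$\Pr(\text{not regular})\le(8+2M)k/n_0=o(1).$$
Put $z=Z^{(v)}$, $\nu_0=\hat\pi(\,\cdot\mid Z^{<v})$ and $\iota=-\log\pi(z\mid Z^{<v})$. For a regular point, class $z$ has at least $M$ members in $I_3$, and
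$$\pi(z\mid Z^{<v})\le4\nu_0(z). \tag{10}$$
Let $\ell_*$ be the least multiple of $h$ with $(C_v-\delta)\ell_*\ge\iota+\log4$. By (F3), $\ell_*\le Jh$ w.h.p. By (10), a regular point has $\nu_0(z)\ge e^{-(C_v-\delta)\ell_*}$.

*Step 3: the guess at length $\ell_*$ is correct w.h.p.* Fix one of the $J$ possible lengths $\ell$. Let $\mathbf G$ contain the first $\ell$ fine contrasts as rows, and put $\mathbf c_q=\mathbf G\boldsymbol\mu_q/\sqrt d$. The constants in (1) cancel in (2), so we ignore them. The sketch of the point is
$$\mathbf y=\mathbf c_z+(\mathbf G\mathbf G^\top/d)^{1/2}\mathbf w,$$
where $\mathbf w=(\mathbf G\mathbf G^\top)^{-1/2}\mathbf G\boldsymbol\xi$ is standard Gaussian and independent of $\mathbf G$ and the labels. Define the exact scores
$$s_q=\tfrac12\|\mathbf c_z+\mathbf w-\mathbf c_q\|^2-\log\nu_0(q).$$

Condition on the reserved labels and on $Z^{<v}$, and apply Theorem 4.2 with $R=C_v-\delta$. By (10), replacing $\nu_0$ with the true distribution of $z$ costs a factor of at most four on regular points. A union bound over the $J$ lengths shows that, w.h.p., at $\ell=\ell_*$,
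$$\|\mathbf w\|^2\le2\ell,\qquad s_z\le(1+C_v)\ell,\qquad s_q\ge s_z+\kappa\ell\quad(q\ne z). \tag{11}$$

We now compare these scores with the scores $\hat s_q$ in (2). Since $\ell=\Theta(\log k)=o(d)$, we have $\|\mathbf G\mathbf G^\top/d-\mathbf I\|=o(1)$ w.h.p. For an eligible class, $\hat{\mathbf c}_q-\mathbf c_q$ is conditionally a centered Gaussian with covariance at most $\mathbf G\mathbf G^\top/(dM)$. The largest squared norm of these errors is $\mathcal O(\log k/M)=o(\ell)$ w.h.p.

Thus every distance in (2) differs from its exact counterpart by at most some $e_n=o(\sqrt\ell)$. For fixed $\alpha\in(0,1)$ and $x\ge0$, we have $(x-e_n)_+^2\ge(1-\alpha)x^2-e_n^2/\alpha$. Hence
$$\hat s_q\ge(1-\alpha)s_q-o(\ell),\qquad\hat s_z\le s_z+o(\ell).$$
For small enough $\alpha$, (11) shows that $z$ is the unique minimizer.

*Step 4: the total cost.* Call a point *successful* in view $v$ if $\iota=\bar\iota$ and its class is confirmed by length $\ell_*$. A successful point costs at most
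$$\Big(1+\frac1m\Big)\Big(\frac{\bar\iota+\log4}{C_v-\delta}+h\Big)+J.$$
These upper bounds are independent across points and are $\mathcal O(\log k)$. Their mean is at most $R_v(\lambda)/C_v+\mathcal O(\delta\log k)+o(\log k)$, where the constant in $\mathcal O(\delta\log k)$ does not depend on $\delta$. By Hoeffding's inequality, their sum exceeds its mean by at most $o(n\log k)$ w.h.p.

By Steps 2 and 3, a point is unsuccessful with probability $o(1)$. Its fine sketch costs $\mathcal O(\log k)$.

For the fallback, condition on everything except the noise of the coarse anchors. In the ideal run, this determines which points are successful. Restrict to the event that the distances between the other points concentrate as in Step 1. If the class of the point has a representative, (8) bounds the expected cost of the fallback by
$$3\sum_{\ell\ge0}\min\{1,2ke^{-c\ell}\}=\mathcal O(\log k).$$
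Otherwise the cost is at most $3L$. A class has no representative with probability at most $k/n_0$.

On this event, the expected cost of all unsuccessful points is thus $o(n\log k)+\mathcal O(nkL/n_0)$, which is $o(n\log k)$ by (9). Markov's inequality and a small choice of $\delta$ give the stated budget. Each step of the algorithm uses polynomially many operations. □

### A.4. The proof of Theorem 5.3

We may assume that $A$ is nonempty and that the budget in the theorem is nonnegative. Give the algorithm all classes in the views outside $A$, so that it can simulate those views itself. Fix its random seed. We may assume that it never repeats a query, and that it stops before exceeding the budget on every sequence of answers.

Only queries in $A$ are counted below. With $C_{\min}=\min_vC_v$, there are at most $n\log k/C_{\min}$ of them. Put
$$\delta=\gamma/7,\qquad\ell=\Big\lceil\frac{2\log k}{\delta C_{\min}}\Big\rceil.$$
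At most $\delta n$ points take part in more than $\ell$ queries.

We will sum over all candidates $\mathcal B\subseteq[n]$ for this set of *busy* points. For fixed $\mathcal B$, Lemma A.2 makes the remaining noise independent. Lemmas A.3 and A.4 bound what can be learned from queries to busy points. The final argument shows that the other queries add almost nothing.

Consider one view. Let $a$ and $b$ be the classes of $i$ and $j$, and put $W_{ij}=\langle\boldsymbol\xi_i,\boldsymbol\xi_j\rangle/\sqrt d$. The means are $\sqrt{Sd}\,\mathbf e_q$, so
$$\begin{aligned}\|\mathbf x_i-\mathbf x_j\|^2={}&2Sd\,\mathbf 1\{a\ne b\}+\|\boldsymbol\xi_i\|^2+\|\boldsymbol\xi_j\|^2\\&+2\sqrt{Sd}\,(\xi_{i,a}-\xi_{i,b}+\xi_{j,b})-2\sqrt d\,\big(\sqrt S\,\xi_{j,a}+W_{ij}\big).\end{aligned} \tag{12}$$

Let $\mathcal G$ be the event that, in every view of $A$ and for all $i\ne j$ and $q\le k$,
$$|\xi_{i,q}|,\quad|W_{ij}|,\quad\big|\|\boldsymbol\xi_i\|^2-d\big|/\sqrt d\ \ \le\ c_2\sqrt{\log n}.$$
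For a large constant $c_2$, this event holds w.h.p. Put $\zeta=(2\ell+1)c_2\sqrt{\log n/k}$, which is $o(1)$ by Assumption 5.2.

For fixed $\mathcal B$, the *atoms* are the variables $\xi_{i,q}$, $W_{ij}$ and $\|\boldsymbol\xi_i\|^2$ with $i\notin\mathcal B$. Define a second law $\Pr_{\mathcal B}$ as follows.

- The labels and $(\boldsymbol\xi_j)_{j\in\mathcal B}$ keep their distribution.
- The atoms are independent of these variables and of each other.
- The atoms $\xi_{i,q}$ and $W_{ij}=W_{ji}$ have law $\mathcal N(0,1+\zeta)$.
- The atom $\|\boldsymbol\xi_i\|^2$ is uniform on the interval $d\pm c_2\sqrt{d\log n}$.

Answers are still computed by (12). The *$\mathcal B$-run* is the run of the algorithm, aborted just before a point outside $\mathcal B$ would take part in more than $\ell$ queries.

Comparisons of Wishart entries with independent Gaussians in total variation are known for fixed sets of entries (Bubeck et al., 2016; Brennan et al., 2021). We need a one-sided density bound, which also holds under adaptivity.

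**Lemma A.2.** *Let $E$ be an event determined by the labels, $(\boldsymbol\xi_j)_{j\in\mathcal B}$ and the $\mathcal B$-run. Uniformly in $\mathcal B$ and $E$,*
$$\Pr(E\cap\mathcal G)\le k^{o(n)}\Pr\nolimits_{\mathcal B}(E).$$

*Proof of Lemma A.2.* Condition on the labels and on $(\boldsymbol\xi_j)_{j\in\mathcal B}$. Fix a complete query sequence of the $\mathcal B$-run. It determines a set of atoms through (12). The event that this sequence is followed and $E$ occurs depends only on these atoms. Different sequences give disjoint events, so it suffices to compare the densities of this fixed set of atoms.

Order the points with $\mathcal B$ first, and assign $W_{ij}$ to the later endpoint. In one view, a point $i\notin\mathcal B$ then owns its squared norm and $r\le2\ell+1$ linear atoms. The linear atoms are inner products of $\boldsymbol\xi_i$ with distinct basis vectors and with earlier vectors $\boldsymbol\xi_j/\sqrt d$.

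Let $\mathcal G_i$ be the event that the Gram matrix of these $r$ vectors has its spectrum in $[1-\zeta,1+\zeta]$. This event depends only on earlier points, and it contains $\mathcal G$ by Gershgorin's theorem. On $\mathcal G_i$, the conditional density of the linear atoms given the earlier points is at most
$$\Big(\frac{1+\zeta}{1-\zeta}\Big)^{r/2}\prod_{t=1}^r\varphi_{1+\zeta}(y_t).$$
Given these atoms as well, $\|\boldsymbol\xi_i\|^2$ is a shifted $\chi^2_{d-r}$ variable, with density $\mathcal O(d^{-1/2})$. On the interval allowed by $\mathcal G$, this is at most $\mathcal O(\sqrt{\log n})$ times the uniform density.

Both bounds are independent of the earlier points. We can therefore integrate out the points from last to first. The total factor is
$$\exp\big(\mathcal O(n\ell\zeta+n\log\log n)\big)=k^{o(n)}.\qquad\square$$

Next we define a game on one item. Its *table* has entries $c^{(v)}_{j,q}=\sqrt{S_v}\,\xi^{(v)}_{j,q}$, for $v\in A$, $j\in[n]$ and $q\in[k]$. The item has a label $Z\sim\pi$ independent of the table. The player sees the table and $(Z^{(v)})_{v\notin A}$, and makes $T\le\ell$ adaptive moves. In move $t$, it chooses an unused row $(v_t,j_t)$ and receives
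$$y_t=c^{(v_t)}_{j_t,Z^{(v_t)}}+w_t,$$
where the $w_t$ are independent standard normals.

Let $\nu_t$ be the posterior of $Z$ after $t$ moves. Call the item *fast* if
$$\log\frac{\nu_T(Z)}{\nu_0(Z)}>\sum_{t\le T}C_{v_t}+\delta\log k.$$
Let $\beta$ be the largest probability of this event over all strategies. It is a function of the table. The following proof uses a uniform form of soft covering (Wyner, 1975).

**Lemma A.3.** *There is a constant $c>0$ such that $\beta\le k^{-c}$ w.h.p.*

*Proof of Lemma A.3.* Put $\alpha=\delta/(5V)$ and $\eta=k^{-\alpha}$. Fix the table and a deterministic strategy. Let $\psi_t$ be the density of $y_t$ given the preceding history. Then
$$\log\frac{\nu_T(Z)}{\nu_0(Z)}=\sum_{t\le T}\log\frac{\varphi(w_t)}{\psi_t(y_t)}. \tag{13}$$

We bound the contribution of one view $v$. Write $z=Z^{(v)}$, let $\nu_t^v$ be its posterior, and set
$$\mathcal U_t=\{q:\nu^v_u(q)\le\eta\text{ for all }u\le t\}.$$
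Let $\tau$ be the first $t\ge0$ with $z\notin\mathcal U_t$, with $\tau=\infty$ if there is none. A move $t$ in view $v$ is *early* if $t\le\tau$, and *late* otherwise.

*Late moves.* Let $\psi_t(\cdot\mid z)$ be the density of $y_t$ given the history and $z$. If $\tau\le T$, Bayes' rule gives
$$\prod_{\tau<t\le T}\frac{\psi_t(y_t\mid z)}{\psi_t(y_t)}=\frac{\nu_T^v(z)}{\nu_\tau^v(z)}\le\frac1\eta.$$
For moves in view $v$, the numerator is $\varphi(w_t)$. The product of the reciprocals of the other factors is a nonnegative martingale of mean one, for the filtration generated by the history and $z$. It exceeds $1/\eta$ with probability at most $\eta$. Outside this event, the late moves contribute at most $2\alpha\log k$ to (13).

*Early moves.* Write
$$\log\frac{\varphi(w_t)}{\psi_t(y_t)}=C_v+\log\frac{\varphi_{1+S}(y_t)}{\psi_t(y_t)}+\frac{1-w_t^2}2+\frac12\Big(\frac{y_t^2}{1+S}-1\Big). \tag{14}$$
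We bound the sum of each of the last three terms by $\alpha\log k$.

The partial sums of the first of these terms are logarithms of a nonnegative martingale of mean one. Their maximum exceeds $\alpha\log k$ with probability at most $\eta$.

For the second, use $\mathbb Ee^{u(\chi_1^2-1)}\le e^{2u^2}$ for $|u|\le1/4$. Since $\ell=\mathcal O(\log k)$, a small fixed $u$ shows that a predictably selected sum of at most $\ell$ such terms exceeds $\alpha\log k$ with probability at most $k^{-c'}$, for some $c'>0$.

For the third, define, for moves in view $v$,
$$e_t=\int\Big|\sum_{q\in\mathcal U_{t-1}}\nu^v_{t-1}(q)\big(\varphi(y-c^{(v)}_{j_t,q})-\varphi_{1+S}(y)\big)\Big|\,dy,$$
and let $e_t=0$ otherwise. Given the history, such a move is early with probability $\nu^v_{t-1}(\mathcal U_{t-1})$. Given also that it is early, the law of $y_t$ is within total variation $e_t/\nu^v_{t-1}(\mathcal U_{t-1})$ of $\mathcal N(0,1+S)$.

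Apply maximal couplings successively, in the filtration generated by the history and the events $\{\tau\le t\}$. The early answers then agree with variables whose conditional laws are $\mathcal N(0,1+S)$, except with probability at most $\sum_t\mathbb Ee_t$. The chi-square bound above applies to these variables.

Outside the listed events, view $v$ contributes at most $C_v$ per move plus $5\alpha\log k$. Summing over the views, the item is not fast.

*A bound on $e_t$ for all strategies.* For any sequence $\mathbf m$ of $t$ distinct rows ending in view $v$, let $e(\mathbf m)$ be the value of $e_t$ when these rows are used, with the same $Z,w_1,\dots,w_\ell$. Then $e_t\le\max_{\mathbf m}e(\mathbf m)$, and this maximum does not depend on the strategy.

Now let the table be random. For fixed $\mathbf m$, condition on everything except its last row. The weights $\omega_q=\nu_{t-1}^v(q)\mathbf 1\{q\in\mathcal U_{t-1}\}$ are then fixed, and $\sum_q\omega_q^2\le\eta$. The entries $c_q$ of the last row are independent $\mathcal N(0,S)$ variables, so the summands in $e(\mathbf m)$ are independent and centered. Hence
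$$\mathbb Ee(\mathbf m)\le\sqrt\eta\int\big(\mathbb E\varphi(y-c_1)^2\big)^{1/2}dy=\mathcal O(\sqrt\eta).$$
Changing $c_q$ changes $e(\mathbf m)$ by at most $2\omega_q$. By the bounded differences inequality, $e(\mathbf m)$ is conditionally sub-Gaussian with variance proxy $\eta$. There are at most $(Vn)^\ell$ sequences, so
$$\mathbb E\max_{\mathbf m}e(\mathbf m)\le\mathcal O(\sqrt\eta)+\sqrt{2\eta\ell\log(Vn)}=k^{-\alpha/2+o(1)}.$$
The last step uses $\log\log n=o(\log k)$. Thus $\mathbb E\beta\le k^{-2c}$ for some $c>0$, and Markov's inequality proves the lemma. □

Let $\beta_{\mathcal B}\le\beta$ be the value of the game when only rows with $j\in\mathcal B$ are available. It depends only on $(\boldsymbol\xi_j)_{j\in\mathcal B}$. The next lemma is a product argument of the kind used by Nisan et al. (1999).

**Lemma A.4.** *Fix the rows indexed by $\mathcal B$. Suppose a player interleaves the game on at most $n$ independent items, with any adaptive rule. Then at least $\delta n$ items are fast with probability at most $2^n\beta_{\mathcal B}^{\delta n}$.*

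*Proof of Lemma A.4.* For a history $\mathsf h$ of one item, let $f(\mathsf h)$ be the conditional probability that the item is fast if play stops there. Define by backward induction
$$F(\mathsf h)=\max\Big\{f(\mathsf h),\ \max_{\text{next move}}\mathbb E[F(\mathsf h')\mid\mathsf h]\Big\}.$$
The mean of $F$ at the initial history is $\beta_{\mathcal B}$.

Given all histories, the labels remain independent, and each move changes the history of one item. For any fixed set $I$ of items, $\prod_{i\in I}F(\mathsf h_i)$ is therefore a supermartingale. All items in $I$ are fast with probability $\mathbb E\prod_{i\in I}f(\mathsf h_i)\le\beta_{\mathcal B}^{|I|}$. A union bound over $I$ finishes the proof. □

*Proof of Theorem 5.3.* Put
$$\bar\iota_i=\min\big\{-\log\pi\big(Z_i\mid(Z_i^{(v)})_{v\notin A}\big),\ 2\log k\big\}.$$
By (F3) and Hoeffding's inequality, the event
$$\mathcal T=\Big\{\sum_i\bar\iota_i\ge n(H_A-\delta\log k)\Big\}$$
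holds w.h.p.

For $|\mathcal B|\le\delta n$, let $E_{\mathcal B}$ be the event that $\mathcal T$ holds, $\beta_{\mathcal B}\le k^{-c}$, and the $\mathcal B$-run finishes without aborting and has $\mathrm{err}\le\varepsilon$. Lemmas A.2 and A.3 give
$$\Pr(\mathrm{err}\le\varepsilon)\le o(1)+2^nk^{o(n)}\max_{|\mathcal B|\le\delta n}\Pr\nolimits_{\mathcal B}(E_{\mathcal B}). \tag{15}$$
Fix $\mathcal B$. Condition on its labels and noise vectors, with $\beta_{\mathcal B}\le k^{-c}$, and give these to a player. The items of the game are the points outside $\mathcal B$.

*Simulation.* Suppose first that the player may also ask same-class questions. We claim that it can simulate the $\mathcal B$-run under $\Pr_{\mathcal B}$.

For $i\notin\mathcal B$, the atoms $\xi_{i,q}$ are independent and identically distributed over $q$. The player can draw them when they are first needed, without knowing $q$. It only needs to know whether the class of a new partner of $i$ equals that of $i$ or of an earlier partner in the same view. This takes at most $2\ell$ questions per query. The player also draws the squared norms. By (12), there are three cases.

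- If both endpoints are in $\mathcal B$, the player knows the answer.
- If neither is in $\mathcal B$, it draws $W_{ij}$ and computes the answer. No move of the game is needed.
- If $i\notin\mathcal B$ and $j\in\mathcal B$, the only missing term is $\sqrt S\,\xi_{j,a}+W_{ij}$. It makes the move $(v,j)$ on item $i$ and adds independent $\mathcal N(0,\zeta)$ noise.

There are $\mathcal O(n\log^2k)$ same-class questions in all. By (F2), their new positive answers have $e^{\mathcal O(n\log\log k)}=k^{o(n)}$ possible sets of positions.

Let the player guess this set uniformly and ask no questions. Whenever the guess is right, its run coincides with the simulation. Thus a player of the game alone achieves $\mathcal T\cap\{\mathrm{err}\le\varepsilon\}$ with probability at least $k^{-o(n)}$ times the conditional probability of $E_{\mathcal B}$. For every guess, it makes at most $\ell$ moves per item and respects the budget.

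*The player rarely succeeds.* Let $\nu^i$ be the final posterior of item $i$. Suppose that $\mathcal T$ holds and fewer than $\delta n$ items are fast. Discarding the fast items and $\mathcal B$ removes at most $4\delta n\log k$ from $\sum_i\bar\iota_i$. The fast items have $\log\nu^i(Z_i)\le0$. Therefore
$$\begin{aligned}\sum_{i\notin\mathcal B}\log\nu^i(Z_i)&\le-n(H_A-\delta\log k)+4\delta n\log k+\sum_{v\in A}C_vQ_v+\delta n\log k\\&\le-(\varepsilon+\delta)n\log k.\end{aligned}$$

The joint posterior is the product of the $\nu^i$. By (F1), the label sequences that give $\mathrm{err}\le\varepsilon$ and satisfy this inequality have total posterior probability at most $k^{-\delta n+o(n)}$. Together with Lemma A.4, this gives
$$\Pr\nolimits_{\mathcal B}(E_{\mathcal B})\le k^{o(n)}\big(k^{-\delta n}+2^nk^{-c\delta n}\big).$$
Substitution in (15) proves the theorem. □

### A.5. The proof of Corollary 5.4

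(a) The function $A\mapsto H_A$ is nondecreasing and supermodular, and it vanishes on the empty set. For such a function, the greedy theorem of Edmonds (1970) says that the polyhedron
$$\Big\{\mathbf R:\sum_{v\in A}R_v\ge H_A\text{ for all }A\Big\}$$
is the sum of the nonnegative orthant and the convex hull of the vectors of increments along orderings. Here these vectors list the conditional entropies of each view given its predecessors.

Hence (3) gives a $\lambda$ with $R_v(\lambda)\le C_vs_v$ for all $v$. Apply Theorem 5.1, letting $\gamma$ tend to zero slowly. The converse follows from Theorem 5.3 with arbitrarily small $\varepsilon$ and $\gamma$.

(b) The upper bound is Theorem 5.1 with the order $1,\dots,V$. For the lower bound, put $1/C_0=0$ and write
$$\sum_vQ_v=\sum_{j=1}^V\Big(\frac1{C_j}-\frac1{C_{j-1}}\Big)\sum_{v\ge j}C_vQ_v.$$
The coefficients are nonnegative. Apply Theorem 5.3 to each set $A=\{j,\dots,V\}$, for which $H_A=\sum_{v\ge j}H(Z^{(v)}\mid Z^{<v})$. Summing gives (4).

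(c) For $\alpha\le1$, run Algorithm 1 on a fraction of the points slightly smaller than $\alpha$. For $\alpha>1$, run it on all points. Theorem 5.3 with $A=\{1\}$ excludes every error level $\varepsilon<1-\alpha$. □

### A.6. The proof of Theorem 5.5

By exchangeability, the anchors may be taken to be $\mathcal B=[s]$. They have distinct classes with probability $1-\mathcal O(s^2/k)=1-o(1)$. We repeat the proof of Theorem 5.3 for this single set $\mathcal B$, with $C'$ in place of $C_1$, and change only the simulation.

Consider a query between $i\notin\mathcal B$ of class $a$ and an anchor $j$ of class $b$. If $a=b$, all coordinate terms in (12) cancel, and the player generates the answer without a move.

If $a\ne b$, the atom $\xi_{i,b}$ occurs in no other answer, because the anchors have distinct classes. The player therefore needs only the sum
$$\sqrt S\,\xi_{j,a}+\big(\sqrt S\,\xi_{i,b}+W_{ij}\big).$$
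Under $\Pr_{\mathcal B}$, the term in parentheses is independent Gaussian noise of variance $(1+S)(1+\zeta)$. After division by $\sqrt{1+S}$, the sum can be simulated by one move of the game whose table has variance $S/(1+S)$.

Lemmas A.3 and A.4 apply to this game, and its capacity is $C'$. The player makes at most $ns$ moves, and $nsC'\le n(1-\varepsilon-\gamma)\log k$. The rest of the proof is unchanged. □
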